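# Adaptive Generalized Deferred Acceptance Mechanism: The Latest Count-Based Stopping Rule for Stable and Strategyproof Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

Many matching markets are subject to hereditary distributional constraints. For this class, strategyproofness, fairness, and weak nonwastefulness are incompatible. The Multi-Stage Generalized Deferred Acceptance mechanism (MS-GDA) therefore assigns students in stages and removes justified envy within each stage. It fixes the length of a stage in advance, because one extra student can change the outcome of Generalized Deferred Acceptance (GDA) at many colleges.

We ask whether a stage can instead be closed adaptively, and how late. For any finite hereditary constraint, we define *safe* vectors of enrollment counts and admit students until the current vector is unsafe. The resulting mechanism is strategyproof and weakly nonwasteful, has no justified envy within a stage, and uses no more stages than there are colleges.

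We then prove a converse. Suppose a stage keeps a Hatfield–Milgrom stable tentative matching, decides when to stop from the current counts alone, and is strategyproof for all numbers of students and all contract weights. Then it computes the same tentative matchings as ours and stops no later. We also give six-college markets with n students in which our mechanism is fair, while MS-GDA creates at least n²/6 pairs with justified envy for every permitted choice of stage lengths.

## 1 Introduction

Regional caps, shared budgets, and similar policies restrict the numbers of students that colleges can accept jointly. Such a constraint is *hereditary* if reducing enrollments never destroys feasibility. If it is also M♮-convex, GDA is strategyproof and fair (Kojima et al., 2018), as well as weakly nonwasteful (Kimura et al., 2023). For general hereditary constraints, no mechanism has all three properties (Cho et al., 2022).

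Two existing mechanisms respond by cutting a master-list of students into stages. Students in one stage compete according to the colleges' preferences, and their assignment is then frozen. A longer stage thus lets more students compete fairly. The Adaptive Deferred Acceptance mechanism (ADA) of Goto et al. (2017) admits students one at a time and watches the tentative matching to decide when to freeze it. Its subroutine handles only individual quotas. MS-GDA (Kimura et al., 2023) uses the more flexible GDA, but commits to the length of a stage beforehand. Kimura et al. point out that a single arrival can rearrange the enrollment counts of GDA completely, and conclude that the adaptive approach is unavailable.

This paper asks whether a stage of GDA can be closed adaptively after all, and if so, how late. Our starting point is that an arrival can rearrange only the colleges that are already full. Together, the other colleges gain at most one student. We call a count vector *safe* if the constraint on its full colleges is M♮-convex, and every way of refilling them leaves a vacancy at each other college. The *Adaptive Generalized Deferred Acceptance* mechanism (AGDA) closes a stage at the first unsafe vector. For every finite hereditary constraint on m colleges, we show the following.

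- AGDA is strategyproof and weakly nonwasteful. It has at most m stages, and justified envy can point only to an earlier stage (Theorems 1 and 2).
- Consider any procedure that keeps a Hatfield–Milgrom stable tentative matching, stops according to the current count vector, and is strategyproof for all numbers of students and all weights. It must compute the matchings of GDA and stop no later than AGDA. For hereditary sets of vectors, we determine exactly which can serve as the set on which such a procedure continues (Theorem 3).
- AGDA equals GDA under M♮-convex constraints. Its first stage is never shorter than that of ADA or MS-GDA, and it can be fair when both create quadratically many pairs with justified envy (Theorems 4 and 5).

We also give a polynomial-time variant, which may stop earlier, for M♮-convex constraints combined with nonnegative linear inequalities (Theorem 6). Our optimality result concerns one stage at a time. We do not claim that AGDA minimizes total envy.

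Several works identify constraints under which a single run of deferred acceptance has good incentives (Kamada and Kojima, 2018; Kojima et al., 2018; Ehlers and Yenmez, 2026). Our question is how long such a run can continue under a constraint that lacks this structure. Fragiadakis and Troyan (2017) also adapt deferred acceptance to the reports, but do so by lowering quotas. Another line of work bounds the envy felt or received by each student (Cho et al., 2024; Wakasugi et al., 2026). To our knowledge, none of these works characterizes when a tentative matching has to be frozen.

## 2 Model

We follow the model of Kimura et al. (2023). A market consists of the following elements.

- $S=\{s_1,\dots,s_n\}$ is the set of students, indexed in the order of a fixed master-list.
- $M=\{1,\dots,m\}$ is the set of colleges, and $X\subseteq S\times M$ is the set of contracts.
- Each student $s$ has a strict preference $\succ_s$, which we write as her list of acceptable colleges.
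- Each contract $x$ has a weight $w(x)>0$, and a college prefers heavier contracts. Distinct sets of contracts have distinct total weights. A perturbation that preserves the order of the weights ensures this.
- $F\subseteq\mathbf Z_+^m$ is the finite set of feasible vectors. It is *hereditary*: $0\in F$, and $0\le\mu\le\nu\in F$ implies $\mu\in F$.

Let $e_i$ be the $i$-th unit vector, $e_0=0$, and $|\nu|=\sum_i\nu_i$. For $I\subseteq M$, the vector $\nu_I$ agrees with $\nu$ on $I$ and is zero elsewhere. We put $F_I=\{\nu_I\mid\nu\in F\}$, which is a subset of $F$.

For $Y\subseteq X$, the *count vector* $\nu(Y)$ records the number of contracts at each college. The set $Y$ is feasible if $\nu(Y)\in F$. It is a *matching* if each student $s$ has at most one contract in $Y$, and that contract is acceptable to her. We write $Y_s$ for her assignment.

**Definition 1 (M♮-convex set).** A hereditary set $P$ is *M♮-convex* if, whenever $\alpha,\gamma\in P$ and $|\alpha|<|\gamma|$, there is $j$ with $\alpha_j<\gamma_j$ and $\alpha+e_j\in P$. We call this step *augmenting $\alpha$ from $\gamma$*.

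For hereditary sets, this is equivalent to the usual exchange axiom. The maximal vectors of a finite hereditary M♮-convex set are its *bases*. They all have the same size, and any two are joined by a sequence of bases with consecutive differences of the form $e_b-e_a$ (see Herzog and Hibi, 2002; Murota, 2003).

**Definition 2 (weak nonwastefulness and fairness).** Let $Y$ be a feasible matching and let $(s,c)\succ_sY_s$.

- Student $s$ *strongly claims an empty seat* if $Y\cup\{(s,c)\}$ is feasible.
- She has *generalized justified envy* toward $s'$ if some $(s',c')\in Y$ is lighter than $(s,c)$ and replacing it by $(s,c)$ gives a feasible set. When $c'=c$, this is *justified envy*.

A matching is *weakly nonwasteful* if nobody strongly claims an empty seat, and *fair* if nobody has justified envy. It is *ML-fair* if justified envy is directed only toward students who are earlier in the master-list.

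A mechanism is *strategyproof* if no student can obtain a better assignment by changing her own report.

**Example 1.** We use a scaled version of the running example of Kimura et al. (2023). For an integer $p\ge1$, let $F$ be given by

$$\nu_1+\nu_2+\nu_3\le3p,\qquad \nu_4+\nu_5+\nu_6\le3p,\qquad \nu_1+\nu_2+\nu_4+\nu_5\le4p.$$

The first two inequalities are regional quotas. The third limits the non-rural colleges.

## 3 Existing Mechanisms

### 3.1 Generalized Deferred Acceptance (GDA)

Let $Ch^F(A)$ be the heaviest feasible subset of $A\subseteq X$. In *GDA under $F$*, each student offers her best acceptable contract that has not been rejected. The colleges apply $Ch^F$ to the current offers and reject the rest. This repeats until nothing is rejected. The *offered set* consists of all contracts offered during the run. These are exactly the acceptable contracts that their students weakly prefer to the output.

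**Definition 3 (HM-stability).** A contract $x$ of student $s$ *blocks* a feasible matching $Y$ if $x\succ_sY_s$ and $x\in Ch^F(Y\cup\{x\})$. The matching is *Hatfield–Milgrom stable*, or simply *stable*, if no contract blocks it.

When the constraint $Q$ is hereditary and M♮-convex, the following facts are known. The first two are due to Kojima et al. (2018), building on Hatfield and Milgrom (2005). For the third, see Lemmas 2 and 4 of Kimura et al. (2023).

- **(G1)** $Ch^Q(A)$ is a feasible subset of $A$ of maximum size and can be computed greedily. It is substitutable: $Ch^Q(A)\cap A'\subseteq Ch^Q(A')$ for $A'\subseteq A$.
- **(G2)** GDA is strategyproof. Its output is stable, and every student weakly prefers it to any other stable matching.
- **(G3)** The output of GDA is $Ch^Q(A)$, where $A$ is the offered set. Adding students can only enlarge $A$.

By (G1) and (G3), a rejected contract remains rejected when students are added.

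### 3.2 ADA and MS-GDA

Both mechanisms work in stages. Once a matching $Y$ has been frozen, the remaining students face the *residual constraint* $\{\mu\in\mathbf Z_+^m\mid\mu+\nu(Y)\in F\}$. We describe the first stage of each.

Let $q_i=\max_{\nu\in F}\nu_i$. In round $t$, ADA runs standard deferred acceptance (Gale and Shapley, 1962) with quotas $q$ on the first $t$ students. It closes the stage if the resulting vector $\nu$ has a college $i$ with $\nu_i<q_i$ and $\nu+e_i\notin F$.

MS-GDA chooses $d\ge1$ such that $F^{\le d}=\{\nu\in F\mid|\nu|\le d\}$ is M♮-convex. It assigns the first $d$ students by GDA under $F^{\le d}$.

The choice of $d$ must guard against every vector that could occur. For instance, let $F$ be given by $\nu_1+\nu_2\le1$, $\nu_2+\nu_3\le1$, and $\nu_4\le n$, and let everyone list only college 4. The vector $e_2$ cannot be augmented from $e_1+e_3$. Hence $d=1$ throughout, and MS-GDA takes $n$ stages.

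## 4 New Mechanism: Adaptive Generalized Deferred Acceptance (AGDA)

For $\nu\in F$, college $i$ is *open* if $\nu+e_i\in F$ and *full* otherwise. Let $O(\nu)$ and $B(\nu)$ be the sets of open and full colleges. By heredity, $\mu\le\nu$ implies $B(\mu)\subseteq B(\nu)$.

**Definition 4 (safe vector).** Let $\nu\in F$, $B=B(\nu)$, and $O=O(\nu)$. The vector $\nu$ is *safe* if

- **(S1)** $F_B$ is M♮-convex, and
- **(S2)** $\beta+\nu_O+e_k\in F$ for all $\beta\in F_B$ and $k\in O$.

The *shadow* of $\nu$ is $D(\nu)=\{\mu\in F\mid\mu_O\le\nu_O\}$. A nonempty set $U$ of safe vectors is *admissible* if $D(\nu)\subseteq U$ for every $\nu\in U$.

The zero vector is always safe. In Example 1 with $p=1$, the vector $(3,0,0,0,0,2)$ is safe. The vector $(0,0,3,1,0,0)$ is unsafe, since refilling the first region with $3e_1$ would leave no vacancy at college 4.

> **Mechanism 1 (AGDA).** While students remain, run the following stage, in which $F$ denotes the current residual constraint.
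>
> 1. Let $U$ be the set of safe vectors of $F$, and set $t\leftarrow1$.
> 2. **Round $t$.** Let $Y^t$ be the output of GDA under $F$ for the first $t$ remaining students.
> 3. If $\nu(Y^t)\in U$ and another student remains, set $t\leftarrow t+1$ and go to 2.
> 4. Otherwise, freeze $Y^t$ and remove these $t$ students.

A *variant* of AGDA replaces $U$ in Step 1 by an admissible set determined by the earlier stages.

### 4.1 Structure of safe vectors

A *swap* leads from $\nu\in F$ to $\nu'=\nu-e_a+e_b\in F$, where $a,b$ are distinct colleges and $b\in B(\nu)$. Since $\nu'+e_a=\nu+e_b$, we have $a\in B(\nu')$. Thus the reverse move is also a swap. A swap is *neutral* if $B(\nu')=B(\nu)$. Lemma 5 of Kimura et al. (2023) amounts to saying that swaps in a hereditary M♮-convex set are neutral. We will show that neutrality also characterizes safety.

Since bases are connected by single exchanges, we have the following observation.

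- **(C)** Suppose that $F_I$ is M♮-convex, $\omega_I=0$, and $\beta+\omega\in F$ for every base $\beta$ of $F_I$. Then all colleges in $I$ are full at these vectors, and the vectors are connected by swaps.

**Lemma 1.** *If $F$ is M♮-convex, every $\nu\in F$ is safe.*

*Proof.* Condition (S1) is immediate. We first show that $\nu_B$ is a base of $F_B$. Otherwise $\nu_B+e_j\in F$ for some $j\in B$, and so $\nu_O\neq0$. Repeatedly augmenting this vector from $\nu$ gives $\nu+e_j-e_k\in F$ for some $k\in O$. One more augmentation, from $\nu+e_k$, gives $\nu+e_j\in F$, a contradiction.

Now take a base $\beta$ of $F_B$ and $k\in O$. Augment $\beta$ from $\nu+e_k$ until its size is $|\nu|+1$. No added unit can lie in $B$, so the result is $\beta+\nu_O+e_k$. Heredity gives (S2). ∎

**Lemma 2.** *Let $\nu$ be safe, with $B=B(\nu)$ and $O=O(\nu)$.*

*(a) $D(\nu)=\{\beta+\omega\mid\beta\in F_B,\ 0\le\omega\le\nu_O\}$, and $\nu_B$ is a base of $F_B$.*

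*(b) Every $\mu\in D(\nu)$ is safe and satisfies $B(\mu)\subseteq B$.*

*(c) Every swap from $\nu$ is neutral and leads to a safe vector.*

*In particular, the set of all safe vectors is hereditary and admissible.*

*Proof.* (a) The formula is trivial if $O=\emptyset$. Otherwise it follows from (S2) and heredity. If $\nu_B+e_j\in F_B$ for some $j\in B$, the formula gives $\nu+e_j\in F$, a contradiction.

(b) By (S2), every college in $O$ is open at $\mu$. Hence $B':=B(\mu)\subseteq B$, and $F_{B'}$ is M♮-convex. By (a), for $j\in B$ we have $\mu+e_j\in F$ if and only if $\mu_B+e_j\in F_B$. Apply Lemma 1 to $\mu_B$ in $F_B$, regarded as a constraint on the colleges in $B$. It gives

$$\beta+\mu_{B\setminus B'}+e_j\in F_B\qquad\text{for all }\beta\in F_{B'},\ j\in(B\setminus B')\cup\{0\}.$$

By (a) and (S2) for $\nu$, these vectors stay feasible after adding $\mu_O+e_k$ for any $k\in O\cup\{0\}$. This proves (S2) for $\mu$.

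(c) A swap leads to some $\nu'\in D(\nu)$. By (b), $\nu'$ is safe and $B(\nu')\subseteq B$. The reverse swap gives the opposite inclusion. ∎

**Lemma 3.** *Let $W\subseteq F$ be hereditary and closed under swaps, and suppose that all swaps in $W$ are neutral. Then $W$ is admissible.*

*Proof.* We claim that

$$\lambda\in W,\ \mu\in D(\lambda)\quad\Longrightarrow\quad\mu\in W,\quad B(\mu)\subseteq B(\lambda),\quad|\mu|\le|\lambda|.\tag{1}$$

We use induction on $\delta=\sum_i\max(\lambda_i-\mu_i,0)$. If $\delta=0$, then $\lambda\le\mu$. A college with $\mu_i>\lambda_i$ would be open at $\lambda$, contrary to $\mu\in D(\lambda)$. Thus $\mu=\lambda$.

If $\delta>0$, choose $a$ with $\lambda_a>\mu_a$. If $\mu\in D(\lambda-e_a)$, apply the induction hypothesis to $\lambda-e_a$. Otherwise some $b\in O(\lambda-e_a)$ has $\mu_b>(\lambda-e_a)_b$. Then $b\ne a$ and $\mu_b>\lambda_b$, so $b\in B(\lambda)$. Hence $\lambda'=\lambda-e_a+e_b$ is obtained by a swap and lies in $W$. Neutrality gives $a,b\in B(\lambda)=B(\lambda')$, and therefore $D(\lambda')=D(\lambda)$. Applying the induction hypothesis to $\lambda'$ proves (1).

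Fix $\nu\in W$, with $B=B(\nu)$ and $O=O(\nu)$. By (1), $F_B\subseteq D(\nu)\subseteq W$. If $\alpha,\gamma\in F_B$ and $|\alpha|<|\gamma|$, then (1) gives $\gamma\notin D(\alpha)$. This says that $\alpha$ can be augmented from $\gamma$, so (S1) holds.

Also by (1), all colleges in $O$ are open throughout $D(\nu)$. Starting from any $\beta\in F_B$, we can therefore add the units of $\nu_O$ one at a time, and then add $e_k$ for any $k\in O$. This proves (S2). ∎

### 4.2 Properties of AGDA

For a safe vector $\nu$, with $B=B(\nu)$ and $O=O(\nu)$, define

$$Q(\nu)=\{\mu\in\mathbf Z_+^m\mid\mu_B\in F_B\}.$$

This set contains $F$ and is hereditary and M♮-convex. Its choice function keeps all contracts at $O$, together with a feasible set of maximum size among those at $B$.

The next two lemmas show that each round of AGDA is a run of GDA under such a relaxation. Lemma 4(b) is an instance of the rural hospitals theorem of Hatfield and Milgrom (2005).

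**Lemma 4.** *Let $\nu$ be safe and $Q=Q(\nu)$. Let $Y$ be the output of GDA under $Q$ for a set $T$ of students, and let $A$ be the offered set.*

*(a) Suppose that $\nu(Y)_O\le\nu_O+e_k$ for some $k\in O\cup\{0\}$. Then $F$ and $Q$ have the same feasible subsets of $A$, and GDA runs identically under $F$ and $Q$ for every subset of $T$. If $k=0$, the count vectors of all these outputs lie in $D(\nu)$.*

*(b) Every matching $Z$ of $T$ that is stable under $Q$ matches the same students as $Y$, and $\nu(Z)_O=\nu(Y)_O$.*

*Proof.* (a) No offer to $O$ is rejected, so $\nu(A)_O=\nu(Y)_O$. The first assertion now follows from (S2) and Lemma 2(a). By (G3), a run for a subset of $T$ applies the choice function only to subsets of $A$. The other assertions follow.

(b) Let $A_Z$ be the set of acceptable contracts that their students weakly prefer to $Z$. Stability and substitutability give $Ch^Q(A_Z)\subseteq Z$. Equality holds because $Z$ is feasible and weights are positive. By (G2), $A\subseteq A_Z$. Hence $\nu(Y)_O\le\nu(Z)_O$ and $|\nu(Y)_B|\le|\nu(Z)_B|$. But (G2) also shows that every student matched in $Z$ is matched in $Y$. All these comparisons must therefore be equalities. ∎

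Write $Y^t$ and $A^t$ for the output and the offered set of GDA under $F$ for the first $t$ students. Put $\nu^t=\nu(Y^t)$ and $Y^0=A^0=\emptyset$.

**Lemma 5.** *Suppose that $\nu^0,\dots,\nu^{t-1}$ are safe. Let $B=B(\nu^{t-1})$, $O=O(\nu^{t-1})$, and $Q=Q(\nu^{t-1})$.*

*(a) $A^{t-1}\subseteq A^t$, and $F$ and $Q$ have the same feasible subsets of $A^t$. Thus $Y^{t-1}$ and $Y^t$ are also the outputs of GDA under $Q$.*

*(b) $\nu^t_B$ is a base of $F_B$, and $\nu^t_O=\nu^{t-1}_O+e_k$ for some $k\in O\cup\{0\}$. In particular, $B\subseteq B(\nu^t)$.*

*(c) $Y^t$ is stable under $F$, and only colleges in $B$ reject contracts in round $t$. A student who took part in round $t-1$ and was unmatched remains unmatched.*

*Proof.* We use induction on $t$. First, $F$ and $Q$ agree on subsets of $A^{t-1}$. This is trivial for $t=1$. For $t>1$, the induction hypothesis gives $F\subseteq Q\subseteq Q(\nu^{t-2})$, and the outer two sets agree on subsets of $A^{t-1}$. Hence round $t-1$ is also a run under $Q$.

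Let $Z$ be the output under $Q$ for the first $t$ students. Its offered set contains $A^{t-1}$. Since $\nu^{t-1}_B$ is a base of $F_B$, so is $\nu(Z)_B$. Moreover, $\nu(Z)_O\ge\nu^{t-1}_O$. Rejected contracts remain rejected, so unmatched students remain unmatched and $|Z|\le|Y^{t-1}|+1$. Thus $\nu(Z)_O=\nu^{t-1}_O+e_k$ for some $k\in O\cup\{0\}$.

Lemma 4(a) now gives $Z=Y^t$, and with it (a) and (b). Every contract preferred to $Y^t$ lies in $A^t$, so stability under $Q$ implies stability under $F$. The remaining assertions hold for the run under $Q$. ∎

A student would like the stage to close while she still holds a good seat. The following theorem shows that she cannot exploit this. Its first step adapts the reduction to one-college reports of Hatfield and Milgrom (2005). The additional task is to control the stopping time.

**Theorem 1.** *AGDA and all its variants are strategyproof.*

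*Proof.* Fix a student $s$ and the reports of all others. Nothing that happens before $s$ is admitted depends on her report, and her assignment is final when her stage closes. It suffices to consider that stage. Let $U$ be its admissible set and let $r$ be her position in it. Suppose that a report $R$ gives her a college $c$ that she prefers to her truthful assignment.

*Step 1: reporting only $c$ gives her $c$.* Let $\tau$ be the last round under $R$, and let $Y=Y^\tau$. Let $B$, $O$, and $Q$ be those of the vector $\nu^{\tau-1}$ in this run. By Lemma 5, $Y$ is stable under $Q$. It remains so if $s$ changes her report to $(c)$.

Let $Z$ be the output under $Q$ for the first $\tau$ students when she reports $(c)$. By Lemma 4(b), $Z$ assigns her to $c$, $\nu(Z)_O=\nu(Y)_O$, and $\nu(Z)_B$ is a base of $F_B$. By Lemmas 5(b) and 4(a), the runs under $F$ and $Q$ with this report agree for each of the first $\tau$ rounds. Since rejections persist under $Q$, she holds $c$ in each of the rounds $r,\dots,\tau$.

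It remains to see that the stage closes by round $\tau$. This is clear if there is no further student. Otherwise $\nu(Y)\notin U$. All colleges in $B$ are full at $\nu(Z)$, so $\nu(Y)\in D(\nu(Z))$. Admissibility gives $\nu(Z)\notin U$, as required.

*Step 2: reporting only $c$ leaves her unmatched.* In the truthful run, let $t\ge r$ be the first round in which her assignment is worse than $c$. Put $\nu=\nu^{t-1}\in U$, and now let $B$, $O$, and $Q$ be those of $\nu$.

Consider GDA under $Q$ for the first $t$ students. Let $Y'$ be its output when $s$ cuts off her true list after $c$, and let $Z'$ be its output when she reports $(c)$. Its truthful output is $Y^t$. By (G2), she is therefore unmatched in both $Y'$ and $Z'$. Both matchings are then stable in the market without $s$, and Lemma 4(b) gives $\nu(Z')_O=\nu(Y')_O$.

Cutting off her list after $c$ does not affect round $t-1$. Hence, by (G3), $\nu(Y')_O\ge\nu_O$ and $|\nu(Y')_B|=|\nu_B|$. Every student matched in $Y'$ is either matched in $Y^{t-1}$ or is the $t$-th student. Student $s$ is among these $|Y^{t-1}|+1$ candidates, but she is unmatched. Thus $|Y'|\le|Y^{t-1}|$, which forces

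$$\nu(Z')_O=\nu(Y')_O=\nu_O.$$

By Lemma 4(a), when she reports $(c)$, the vectors of rounds $1,\dots,t$ all lie in $D(\nu)\subseteq U$. So the stage reaches round $t$, in which she is unmatched. By Lemma 5(c), she stays unmatched until the stage closes. This contradicts Step 1. ∎

**Theorem 2.** *AGDA and all its variants return a feasible and weakly nonwasteful matching. Generalized justified envy can be directed only toward a student of a strictly earlier stage, so the matching is ML-fair. AGDA itself has at most $m$ stages.*

*Proof.* Each stage respects its residual constraint, so the final matching $Y$ is feasible. Let $(s,c)\succ_sY_s$, and let $\bar Y\subseteq Y$ consist of the contracts frozen up to and including the stage of $s$. The contract $(s,c)$ was rejected in the last round of that stage. By Lemma 5(b) and (c), $\bar Y\cup\{(s,c)\}$ is infeasible. This excludes both a strong claim and generalized justified envy toward a later stage. Such envy within her own stage would make $(s,c)$ block the matching of that stage, contrary to Lemma 5(c).

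In any stage, a vector $\nu$ with $B(\nu)=B(0)$ is safe, because then $F_{B(\nu)}=\{0\}$. So every stage of AGDA except possibly the last makes a new college full. After $m-1$ such stages, at most one college is open. The residual constraint is then M♮-convex, and by Lemma 1 the next stage admits all remaining students. ∎

Consequently, under AGDA, a chain of students each of whom has justified envy toward the next has at most $m$ members, however large $n$ is.

## 5 Optimality of the Stopping Rule

Safety may look too cautious, since it refers to refillings that the current reports do not produce. We now show that it cannot be relaxed, even if GDA is replaced by another subroutine.

**Definition 5 (count-based stage procedure).** Fix $F$. A *count-based stage procedure* is a pair $(\varphi,U)$, where $0\in U\subseteq F$. The rule $\varphi$ maps any finite sequence of students, with their contracts, weights, and reports, to a matching of those students. In round $t=1,2,\dots$, the procedure applies $\varphi$ to the first $t$ students and obtains $Z^t$. It freezes $Z^t$ as soon as $\nu(Z^t)\notin U$ or $t=n$.

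The procedure is *stable* if every $Z^t$ that it computes is stable under $F$ for the first $t$ students. It is *strategyproof* if no admitted student can improve her frozen assignment by misreporting. Both conditions are required in every market with constraint $F$, for all $n$ and all weights.

By Lemma 5 and Theorem 1, GDA together with any admissible set is such a procedure.

**Theorem 3.** *Let $F$ be finite and hereditary, and let $(\varphi,U)$ be a stable and strategyproof count-based stage procedure.*

*(a) In every market, each computed matching $Z^t$ equals $Y^t$, and the procedure continues only at safe vectors. Hence it stops no later than the first stage of AGDA.*

*(b) If $U$ is hereditary, then $U$ is admissible.*

Thus a hereditary set $U$ can be used in such a procedure if and only if it is admissible. Applied to residual constraints, the theorem covers later stages as well.

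We prove the theorem through three lemmas, in which $(\varphi,U)$ is fixed. A *path* to $\nu$ is a sequence $(i_1,\dots,i_\ell)$ of colleges such that every partial sum $e_{i_1}+\dots+e_{i_h}$ lies in $U$ and the last one is $\nu$. A vector is *accessible* if there is a path to it. The zero vector is accessible by the empty path.

The markets constructed below have $X=S\times M$, and their weights are distinct powers of two. Contracts omitted from a stated ranking are the lightest. With such weights, a contract $x\succ_sZ_s$ blocks $Z$ exactly when $x$ is feasible together with the contracts of $Z$ that are heavier than $x$. This has the following consequence.

- **(H)** Suppose that, among the contracts listed by the students present, the $h$ heaviest are all first choices and are jointly feasible. Then every stable matching contains them.

Call college $a$ *exposed* at $\nu$ if there are a vector $0\le\lambda\le\nu-e_a$ and a college $j$ such that

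$$\lambda+e_j\in F,\qquad\lambda+e_j+e_a\notin F.\tag{2}$$

Intuitively, a newcomer at $j$ can displace a student at $a$. A full college $a$ with $\nu_a\ge1$ is exposed, by taking $\lambda=\nu-e_a$ and $j=a$. If there is a swap from $\nu$ to $\nu-e_a+e_b$, then $a$ is exposed, by taking the same $\lambda$ and $j=b$.

The first lemma says that a student who can be displaced must not be able to close the stage by applying to another full college.

**Lemma 6.** *Let $(i_1,\dots,i_\ell)$ be a path to $\nu$. Suppose that $a=i_r$ is exposed at $\nu$, and let $b\in B(\nu)\setminus\{a\}$. Then every prefix of*

$$(i_1,\dots,i_{r-1},\,b,\,i_{r+1},\dots,i_\ell,\,b,\,b,\dots)\tag{3}$$

*whose count vector is feasible is a path.*

*Proof.* Take $\lambda$ and $j$ as in (2), and choose $N$ with $Ne_b\notin F$. The students arrive in the order $u_1,\dots,u_\ell,z_1,\dots,z_N,s'$. Student $s=u_r$ has the true list $(a,b)$. Every other $u_h$ lists only $i_h$, each $z_h$ lists only $b$, and $s'$ lists only $j$.

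Among the contracts $(u_h,i_h)$ with $h\ne r$, choose a set $L$ with $\nu(L)=\lambda$. Rank the weights as

$$L\ >\ (s',j)\ >\ (s,a)\ >\ \text{the other }(u_h,i_h)\ >\ \text{all }(z_h,b)\ >\ (s,b).$$

Suppose that $s$ is truthful. Before $s'$ arrives, (H) assigns each $u_h$ present to $i_h$. No $z_h$ is matched, since $b\in B(\nu)$. So the procedure reaches the last round. There, by (H), the matching contains $L$ and $(s',j)$, and by (2) it cannot contain $(s,a)$. It cannot contain $(s,b)$ either, because some $z_h$ is unmatched and $(z_h,b)$ would block. Thus $s$ ends unmatched.

Suppose instead that she reports $(b)$. By (H), all students present are matched as long as the corresponding prefix of (3) is feasible. If a feasible prefix had its vector outside $U$, the shortest such prefix would have length at least $r$. The procedure would stop there with $s$ at $b$, contrary to strategyproofness. ∎

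The next proof uses a student who gains by appending an unacceptable college to her list. Ehlers and Yenmez (2026) use a manipulation of this kind in a model without stopping.

**Lemma 7.** *Every swap from an accessible vector is neutral and leads to an accessible vector.*

*Proof.* Let the swap lead from $\nu=\lambda+e_a$ to $\nu'=\lambda+e_b$. Take a path $\pi=(i_1,\dots,i_\ell)$ to $\nu$ and an index $r$ with $i_r=a$. By Lemma 6, replacing $i_r$ by $b$ gives a path $\pi'$ to $\nu'$. So $\nu'$ is accessible, and by symmetry it suffices to prove $B(\nu)\subseteq B(\nu')$.

Suppose that $k\in B(\nu)\setminus B(\nu')$. Then $k\ne a$, although $k=b$ is possible, and

$$\lambda+e_a+e_b\notin F,\qquad\lambda+e_a+e_k\notin F,\qquad\lambda+e_b+e_k\in F.\tag{4}$$

Let $g\ge1$ be the largest integer with $\lambda+ge_a\in F$. Apply Lemma 6 to $\pi'$ and the reverse swap. It shows that $\pi$ followed by $g-1$ copies of $a$ is a path, which we call $\pi^+$.

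Let the students arrive in the order $u_1,\dots,u_\ell,z_1,\dots,z_{g-1},s'$, and put $s=u_r$. For $h\ne r$, student $u_h$ lists only $i_h$. Each $z_h$ lists only $a$. Student $s$ will report $(a)$ or $(a,b)$. Rank the weights as

$$\text{all }(u_h,i_h),\,h\ne r\ >\ (s,b)\ >\ (s',a)\ >\ \text{all }(z_h,a)\ >\ (s,a)\ >\ (s',k).$$

By (H), each $u_h$ with $h\ne r$ is matched whenever present. If $s$ reports $(a,b)$, she too is matched whenever present, since otherwise $(s,b)$ blocks.

We check that the last round is reached. If $s$ reports $(a)$, the earlier vectors follow $\pi^+$. Suppose that she reports $(a,b)$, and consider a round after her arrival and before that of $s'$. If she is at $a$, stability forces all $z_h$ present to be matched, so the vector lies on $\pi^+$. If she is at $b$, then (4) excludes every $z_h$, so the vector lies on $\pi'$. In all cases the procedure continues.

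Now compare the outcomes at three profiles.

1. Let $s$ report $(a)$ and $s'$ report $(k)$. By (H), $s$ gets $a$.
2. Let $s$ report $(a,b)$ and $s'$ report $(k)$. By strategyproofness, $s$ still gets $a$. By (4), $s'$ is unmatched.
3. Let $s$ report $(a,b)$ and $s'$ report $(k,a)$. Suppose that $s$ gets $a$. Then $s'$ does not get $k$. By the choice of $g$, one of $s',z_1,\dots,z_{g-1}$ is unmatched. Her contract with $a$ is heavier than $(s,a)$, so it blocks. Hence $s$ gets $b$. By (4), none of $s',z_1,\dots,z_{g-1}$ is at $a$. Then $s'$ gets $k$, since otherwise $(s',k)$ could be added and would block.

A student $s'$ with true list $(k)$ therefore gains by moving from the second profile to the third. This is a contradiction. ∎

If $U$ is hereditary, all its vectors are accessible, and Lemmas 7 and 3 already prove Theorem 3(b). The next lemma handles a general $U$.

**Lemma 8.** *Every accessible vector is safe.*

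*Proof.* Suppose not, and let $\nu$ be an unsafe accessible vector of minimum size. Put $B=B(\nu)$ and $O=O(\nu)$. Let $E$ be the set of vectors reachable from $\nu$ by swaps, including $\nu$. By Lemma 7, every vector in $E$ is accessible and has full set $B$. In particular, swaps in $E$ involve only colleges in $B$. By Lemma 2(c), every vector in $E$ is unsafe.

*Claim 1. If $\mu\in E$ and $k\in O$, then $\mu-e_k$ is not accessible.*

Otherwise $\lambda=\mu-e_k$ is safe by minimality. We have $B(\lambda)\subseteq B$. A college $j\in B\setminus B(\lambda)$ would give a swap from $\mu$ to $\lambda+e_j$ that involves $k\notin B$. Hence $B(\lambda)=B$. It follows that $F_B$ is M♮-convex and $\mu_B=\lambda_B$ is a base.

By (S2) for $\lambda$, we have $\beta+\mu_O\in F$ for every base $\beta$ of $F_B$. By (C), all these vectors belong to $E$, so all colleges in $O$ are open at them. This makes $\mu$ safe, a contradiction.

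*Claim 2. If $\mu\in E$ and $a$ is exposed at $\mu$, then $\mu-e_a$ is accessible.*

Take a path $(i_1,\dots,i_\ell)$ to $\mu$ and put $b=i_\ell$. By Claim 1, $b\in B$. If $a=b$, delete the last step. Otherwise $a=i_r$ for some $r<\ell$. The prefix of (3) of length $\ell-1$ has vector $\mu-e_a$, so Lemma 6 proves the claim.

The claims have two consequences for every $\mu\in E$:

- (i) $\mu-e_a$ is safe whenever $a\in B$ and $\mu_a\ge1$.
- (ii) $\mu_B+e_j\notin F$ for every $j\in B$.

For (i), such a college $a$ is exposed, so Claim 2 and minimality apply. For (ii), suppose that $\mu_B+e_j\in F$, and add the units of $\mu_O$ one at a time. Since $\mu+e_j\notin F$, some addition destroys feasibility. This exhibits an exposed college in $O$, contrary to Claims 1 and 2.

Let $W$ consist of all safe vectors and all vectors lying weakly below a member of $E$. This set is hereditary. We show that every swap from $W$ is neutral and stays in $W$. For safe vectors, this is Lemma 2(c).

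Let $\lambda\le\mu\in E$ be unsafe. By (i), $\lambda_B=\mu_B$, and then (ii) gives $B(\lambda)=B$. Consider a swap to $\lambda'=\lambda-e_a+e_b$. We have $b\in B$. We also have $a\in B$, since otherwise $\lambda'\ge\mu_B+e_b$. So $\gamma=\mu-e_a$ is safe, and $B(\gamma)\subseteq B$.

If $b$ were full at $\gamma$, Lemma 2(a) would give $\gamma_{B(\gamma)}+e_b\notin F$. But this vector is at most $\lambda'$. Hence $\mu'=\gamma+e_b$ is feasible and belongs to $E$. Since $\lambda'\le\mu'$ and $\lambda'_B=\mu'_B$, we obtain $\lambda'\in W$ and, by (ii), $B(\lambda')=B$.

By Lemma 3, every vector in $W$ is safe. This contradicts $\nu\in W$. ∎

It remains to identify the tentative matchings. We use an induction on list lengths, in the spirit of the uniqueness theorem of Hirata and Kasuya (2017).

*Proof of Theorem 3.* Part (b) was proved above. For (a), we prove the following statement for all markets by induction on $t$: if round $t$ is computed, then $Z^t=Y^t$, and if in addition $\nu^t\in U$, then $\nu^t$ is accessible. Together with Lemma 8, this gives (a).

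Suppose that round $t$ is computed. By the induction hypothesis, $\nu^0,\dots,\nu^{t-1}$ are accessible and hence safe. Let $B$, $O$, and $Q$ be as in Lemma 5. Since $Z^t$ depends only on the first $t$ students, we may assume $n=t$. We show $Z^t=Y^t$ by a second induction, on the total length of the reported lists.

First, $Z^t\subseteq A^t$. If a student $s$ lists nothing below $Y^t_s$, all her acceptable contracts lie in $A^t$. Otherwise, cut off her list after $Y^t_s$. As $A^1\subseteq\dots\subseteq A^t$, this changes none of $Y^1,\dots,Y^t$. By the first induction hypothesis, round $t$ is still computed. By the second, she receives $Y^t_s$. Strategyproofness gives $Z^t_s\succeq_sY^t_s$ at the original profile, so her contract lies in $A^t$.

Next, suppose that $s$ is unmatched in $Z^t$ but has a contract $x$ in $Y^t=Ch^Q(A^t)$. By substitutability and Lemma 5(a),

$$x\in Ch^Q(Z^t\cup\{x\})=Ch^F(Z^t\cup\{x\}),$$

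so $x$ blocks $Z^t$, a contradiction.

Thus all students weakly prefer $Z^t$ to $Y^t$. Every contract preferred to $Z^t$ then lies in $A^t$, so $Z^t$ is also stable under $Q$. By (G2), $Z^t=Y^t$.

Finally, Lemma 5(b) gives $\nu^t=\beta+\nu^{t-1}_O+e_k$ for a base $\beta$ of $F_B$ and some $k\in O\cup\{0\}$. By (C) and Lemma 7, $\beta+\nu^{t-1}_O$ is accessible. So $\nu^t$ is accessible whenever it lies in $U$. ∎

The restriction to count-based stopping cannot simply be dropped. Let $F=\{0,e_1,2e_1,e_2,2e_2\}$, in which $e_1$ is unsafe, and run GDA for two students. If their first offers conflict, the heavier offer wins, and the other student joins the winner if that college is acceptable to her. The outcome is stable, and no report gives the loser her first choice. So a rule that also reads the number of admitted students can sometimes continue at an unsafe vector.

## 6 Theoretical Evaluation

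We first compare the length of the first stage with that of the existing mechanisms.

**Theorem 4.** *If $F$ is M♮-convex, AGDA has one stage and coincides with GDA. For every finite hereditary $F$ and every profile, the first stage of AGDA contains at least as many students as that of ADA, and at least as many as that of MS-GDA for any permitted $d$.*

*Proof.* The first assertion follows from Lemma 1.

Suppose that $F^{\le d}$ is M♮-convex. The set $W=\{\nu\in F\mid|\nu|<d\}$ is hereditary and closed under swaps. At its vectors, $F$ and $F^{\le d}$ have the same full colleges and the same swaps. These swaps are neutral by Lemmas 1 and 2(c), so all vectors in $W$ are safe by Lemma 3. Since $|\nu^t|\le t$, AGDA admits at least $\min(d,n)$ students.

ADA continues at $\nu$ only if $\nu_i=q_i$ for all $i\in B(\nu)$. Then $F_{B(\nu)}$ is the box below $\nu_{B(\nu)}$, so $\nu$ is safe. Moreover,

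$$F\subseteq\{\mu\in\mathbf Z_+^m\mid\mu\le q\}\subseteq Q(\nu).$$

By Lemma 5(a) and induction on the round, ADA and AGDA compute the same matchings, and AGDA continues whenever ADA does. ∎

The difference in fairness can be large, even in the running example.

**Theorem 5.** *Take the constraint of Example 1 with $n=6p$ students. Let every student list $(1,6)$, and let later students in the master-list have heavier contracts. Then AGDA is fair. ADA creates at least $n^2/4$ pairs with justified envy. MS-GDA creates at least $n^2/6$, for every permitted choice of its stage lengths.*

*Proof.* For $t<3p$, no college is full at $\nu^t=te_1$, so this vector is safe. For $3p\le t<6p$, we have $\nu^t=3pe_1+(t-3p)e_6$, and the full colleges are $1,2,3$. Their constraint is a single regional quota, so (S1) holds. After refilling them and adding one student elsewhere, the second region has at most $3p$ students. The non-rural colleges have at most $3p+1\le4p$. So (S2) holds. AGDA therefore has one stage and is fair.

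ADA freezes the first $3p$ students at college 1. Each of the other $3p$ students has justified envy toward each of them, which gives $9p^2=n^2/4$ pairs.

For MS-GDA, consider the stage in which college 1 fills. Suppose that it starts with $h<3p$ students already assigned, all at college 1, and put $\rho=3p-h$. The vectors

$$\alpha=\rho e_1+pe_4,\qquad\gamma=(\rho-1)e_1+e_3+(p+1)e_4$$

satisfy the residual constraint and have sizes $\rho+p$ and $\rho+p+1$. Both $\alpha+e_3$ and $\alpha+e_4$ violate it, so $\alpha$ cannot be augmented from $\gamma$. Hence $d\le\rho+p$, and the stage ends by student $h+\rho+p=4p$. Each of the last $2p$ students has justified envy toward all $3p$ students at college 1. This gives $6p^2=n^2/6$ pairs. ∎

We next discuss computation. By Lemma 5(a) and (G1), every choice made during a round can be computed greedily. Safety can be tested by enumeration, in time polynomial in $m$ and $|F|$.

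With only a feasibility oracle, an exact deterministic test can need exponentially many queries. Let $m=2r\ge4$, let $F$ consist of the 0–1 vectors of size at most $r$, and fix $\nu\in F$ of size $r$. Then $\nu$ is safe. Deleting two other vectors $\alpha+e_i$ and $\alpha+e_j$ with $|\alpha|=r-1$ destroys M♮-convexity and makes $\nu$ unsafe. For each such $\alpha$, a test must therefore query at least $r-1$ of its $r+1$ extensions. This requires at least $\frac{r-1}{r+1}\binom{2r}{r}$ queries.

A variant avoids this difficulty for the first class of constraints that Kimura et al. (2023) use to choose $d$.

**Theorem 6.** *Let $F=\{\nu\in P\mid H\nu\le b\}$, where $P$ is a finite hereditary M♮-convex set with a polynomial-time membership test, and $H$ and $b$ are nonnegative and rational. Then a variant of AGDA runs in polynomial time. If every vector of size at most $d$ satisfies $H\nu\le b$, its first stage contains at least $\min(d,n)$ students.*

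*Proof.* Discard the colleges $i$ with $e_i\notin F$. Let $B_P$, $O_P$, and $D_P$ denote full sets, open sets, and shadows with respect to $P$. Define

$$U=\{\nu\in P\mid H(\mu+e_k)\le b\ \text{ for all }\mu\in D_P(\nu),\ k\in O_P(\nu)\cup\{0\}\}.$$

Then $0\in U$. Let $\nu\in U$, $B=B_P(\nu)$, and $O=O_P(\nu)$. By Lemma 1, all the vectors $\mu+e_k$ in the definition lie in $P$, and hence in $F$. So $O(\nu)=O$, $F_B=P_B$, and $D(\nu)=D_P(\nu)$, and $\nu$ is safe in $F$.

To prove admissibility, let $\mu\in D_P(\nu)$, $\lambda\in D_P(\mu)$, and $k\in O_P(\mu)\cup\{0\}$. Lemma 2(b) gives $O\subseteq O_P(\mu)$, so $\lambda\in D_P(\nu)$. If $k\in O\cup\{0\}$, then $H(\lambda+e_k)\le b$ because $\nu\in U$. If $k\in B$, Lemma 1 gives $\lambda+e_k\in P$. Then $\lambda+e_k\in D_P(\nu)$, and the same inequality holds. Hence $\mu\in U$.

By Lemma 2(a), a vector $\nu\in P$ lies in $U$ exactly when each row $H_j$ satisfies

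$$\max_{\beta\in P_B}H_j\beta+H_j\nu_O+\max_{k\in O\cup\{0\}}H_je_k\le b_j.$$

The polymatroid greedy algorithm finds the first maximum by adding $|\nu_B|\le n$ units. Every residual constraint has the same form as $F$, and there are $n$ rounds in total. So the running time is polynomial.

Finally, $|\mu|\le|\nu|$ for $\mu\in D_P(\nu)$. Under the last hypothesis of the theorem, $U$ therefore contains all feasible vectors of size less than $d$. ∎

We close with two remarks on efficiency. First, ADA is nonwasteful, whereas AGDA, like GDA and MS-GDA, guarantees only weak nonwastefulness.

Second, Theorem 9 of the 2023 version of Kimura et al. states that MS-GDA is on the Pareto frontier. This means that no feasible matching Pareto dominates its output without creating a new pair with generalized justified envy. We do not claim this for AGDA, and the following example shows that it can fail for both mechanisms.

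**Example 2.** Let $F$ be given by $\nu_1+\nu_2\le1$, $\nu_3\le1$, and $\nu_2+\nu_4\le3$. Students $s_1,s_2,s_3$ list $(3,1)$, $(1,3)$, and $(2)$, respectively. Students $s_4,s_5,s_6$ list $(4)$. Let

$$w(s_1,1)>w(s_3,2)>w(s_2,1),\qquad w(s_2,3)>w(s_1,3).$$

AGDA, and MS-GDA with $d=3$, assign $s_1$ to college 1, $s_2$ to college 3, and $s_4,s_5,s_6$ to college 4. Exchanging the colleges of $s_1$ and $s_2$ benefits both. Afterwards only $s_3$ lacks her first choice. Admitting her would require removing both $s_2$ and a student at college 4, so she has no generalized justified envy.

## 7 Conclusions and Future Works

We showed that a stage of GDA can be closed adaptively under any finite hereditary constraint. Closing it at the first unsafe vector gives a strategyproof, weakly nonwasteful, and ML-fair mechanism with at most $m$ stages. Among count-based procedures that are stable and strategyproof for all numbers of students and all weights, this stopping time is the latest possible at every profile.

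It remains open how much longer a stage can last when the stopping rule may also use the contract weights or the number of admitted students. Measuring the total envy and welfare of AGDA on realistic preference data is also left for future work.
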